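\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\mathrm{Sym}}
\title{\bf A Finite System of Second-Order Adjoint Equations for the Stochastic Optimal Control Problem with Pointwise Delay}
\author{Claude}
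\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Meng and Shi [{\it A global maximum principle for the stochastic optimal control problem with delay, arXiv:1911.02239}] describe the second-order adjoint process of a delayed control system by one anticipated backward equation, provided that an auxiliary process $K$ vanishes. Later works remove this hypothesis by passing to Volterra or operator-valued equations. We ask whether finitely many anticipated equations suffice, and how many are needed. For an $n$-dimensional system with one pointwise delay $\delta$, horizon $T$, Brownian filtration and random $C^2$ coefficients satisfying the usual bounds, we show that it suffices to replace $K$ by $N-1$ matrix processes, where $N=\lceil T/\delta\rceil$. The resulting linear system is uniquely solvable and gives the global maximum principle with no vanishing hypothesis. Its size is $nN(nN+1)/2$, each scalar backward equation being counted once for each delay interval on which it is posed. This size is exactly minimal in the following sense: for linear-quadratic problems with a generic deterministic delay coefficient, no smaller deterministic, locally Lipschitz system with time shifts in $\delta\mathbf{Z}$ produces the second-order adjoint for all running costs.

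\vspace{2mm}

\noindent{\bf Keywords:}\quad Stochastic differential delay equation; anticipated backward stochastic differential equation; second-order adjoint process; maximum principle; minimal realization

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 34K50, 93B20

\section{Introduction}

When the control enters the diffusion and its domain is nonconvex, a spike variation of length $\eps$ moves the state by an amount $x_1$ of order $\sqrt\eps$. Terms quadratic in $x_1$ then contribute to the first-order change of the cost. Peng \cite{Peng90} computed their contribution from one matrix-valued {\it backward stochastic differential equation} (BSDE for short). This is possible because, to leading order, $x_1x_1^\top$ satisfies a closed linear equation.

For a {\it stochastic differential delay equation} (SDDE for short), Chen and Wu \cite{CW10} showed that the first-order adjoint equation is an {\it anticipated BSDE} (ABSDE for short) in the sense of Peng and Yang \cite{PY09}. At second order the equations no longer close, since the cross term $x_1(t)x_1(t-\delta)^\top$ appears. Guatteri and Masiero \cite{GM18} proposed to add an equation for each product $x_1(t)x_1(t-m\delta)^\top$. However, their equation (31) treats $x_1(t-\delta)$ as driven by $dB(t)$, whereas it is driven by $dB(t-\delta)$ and is in general not a semimartingale in the given filtration. Other proposals are in \cite{HM17} and \cite{Z20}. Meng and Shi \cite{MS}, following an idea of \O ksendal and Sulem \cite{OS00}, integrated the coefficient of the cross term into a process $K$ and assumed that $K\equiv0$. Under that hypothesis one ABSDE is enough.

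The hypothesis has since been removed by leaving the class of finite-dimensional ABSDEs. Meng, Shi, Wang and Zhang \cite{MSWZ} use coupled backward stochastic Volterra integral equations, whose unknowns have up to three time variables, and they recover ABSDEs in special cases. Li \cite{Li26} extends this method to forward-backward systems. Guatteri and Masiero \cite{GM23} use operator-valued BSDEs; see also \cite{GMW25}. For a pointwise delay they obtain the required matrix process as a limit, without a limiting BSDE.

In this paper we return to the setting of \cite{MS} and ask: {\it can $K$ be replaced by finitely many ABSDEs with no vanishing condition, and what is the least number of equations that will do?} For deterministic delay equations one can stack the $N=\lceil T/\delta\rceil$ delay intervals into an ordinary system of dimension $nN$ (Guinn \cite{Guinn76}), and a related reduction is used for delay Lyapunov matrices (Kharitonov \cite{Kh13}). With noise, the stacked system is not an It\^o system, because each block depends on the whole noise of the previous blocks. We show that the count suggested by stacking is nevertheless correct. The contributions are as follows.

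$\bullet$ Under the smoothness and boundedness assumption {\bf (A1)} below, the second-order adjoint process $P$ solves the equation of \cite{MS} with one additional term. This term is determined by $N-1$ linear ABSDEs for $n\times n$ matrices $K_1,\dots,K_{N-1}$ (Theorem \ref{thm-closure}). Their coefficients involve $N$ forward processes built from the linearized state equation. In particular, $P$ is a continuous semimartingale, also when the coefficients are random and the delayed state enters the diffusion.

$\bullet$ With this $P$, the maximum condition of \cite{MS} holds without any hypothesis on $K$ (Theorem \ref{thm-mp}). A maximum condition free of that hypothesis is already in \cite{MSWZ}; what is new is that finitely many ABSDEs produce it. The model of \cite{MSWZ} is covered (Remark \ref{rem-model}). The new processes all vanish exactly when $K$ vanishes on $[\delta,T]$ (Proposition \ref{pro-K}).

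$\bullet$ Counted interval by interval, the system has $nN(nN+1)/2$ scalar backward equations. For linear-quadratic (LQ for short) problems with a generic deterministic delay coefficient, no deterministic, locally Lipschitz system with shifts in $\delta\mathbf Z$ that works for all running costs is smaller (Theorem \ref{thm-min}).

Section 2 collects notation and standard estimates. Section 3 states the problem and expands the cost. Section 4 contains the new adjoint system and the maximum principle, and Section 5 proves minimality. Section 6 solves an example in which the uncorrected equation gives a false condition. Section 7 concludes.

\section{Preliminaries}

Let $B=(B^1,\dots,B^d)$ be a Brownian motion on a complete probability space, with augmented natural filtration $\{\mathcal F_t\}$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Fix $T,\delta>0$ and put $N=\lceil T/\delta\rceil$. A repeated index $j$ is summed from $1$ to $d$, $\Sym(n)$ is the space of symmetric $n\times n$ matrices, and $c$ is a generic constant. For vector- or matrix-valued processes on a given subinterval of $[0,T]$, define
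\begin{align*}
\bS&:=\big\{\phi\mbox{ continuous and adapted};\ \textstyle\sup_t|\phi(t)|\mbox{ has moments of all orders}\big\},\\
\bH&:=\big\{\phi\mbox{ predictable};\ \textstyle\int|\phi(t)|^2dt\mbox{ has moments of all orders}\big\}.
\end{align*}
The product of a process in $\bS$ and one in $\bH$ is in $\bH$. Every stochastic integral arising below from It\^o's formula has its integrand in $\bH$, and is therefore a martingale.

The delay operator and its adjoint are
\[
\D\phi(t):=\phi(t-\delta),\qquad \D^*\phi(t):=\E_t[\phi(t+\delta)]\one_{[0,T-\delta)}(t),
\]
where we take the predictable version. If $y$ is adapted, $\sup|y|$ has all moments and $\phi\in\bH$, then a change of variable gives
\begin{equation}\label{shift}
\E_t\int_t^Ty^\top\D^*\phi\,ds=\E_t\int_{(t+\delta)\wedge T}^T(\D y)^\top\phi\,ds.
\end{equation}
The same holds with such factors on both sides of $\phi$.

We use two standard results. For the first, see \cite{Moh84} and \cite[Lemma 2.1]{MS}; it follows by applying the usual theory of stochastic differential equations on successive intervals of length $\delta$. The second is contained in \cite[Theorem 4.2]{BDHPS}.

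\begin{mypro}\label{pro-sdde}
Let $\tilde b(t,x,x_\delta)$ and $\tilde\sigma(t,x,x_\delta)$ be predictable and uniformly Lipschitz in $(x,x_\delta)$. Let $\varphi$ be an $\mathcal F_{t_0}$-measurable c\`adl\`ag path on $[t_0-\delta,t_0]$, and let $r\ge2$. If the right side below is finite, the SDDE $dX=\tilde b(t,X,\D X)dt+\tilde\sigma(t,X,\D X)dB$ with initial path $\varphi$ has a unique solution continuous on $[t_0,T]$, and
\[
\big\|\sup|X|\big\|_r\le c\,\Big\|\sup|\varphi|+\int_{t_0}^T|\tilde b(t,0,0)|dt+\Big(\int_{t_0}^T|\tilde\sigma(t,0,0)|^2dt\Big)^{1/2}\Big\|_r .
\]
\end{mypro}

\begin{mypro}\label{pro-bsde}
Let $f(t,y,z)$ be predictable and uniformly Lipschitz in $(y,z)$, with $f(\cdot,0,0)\in\bH$. Let $\zeta$ be $\mathcal F_{t_1}$-measurable with moments of all orders. Then the BSDE $-dY=f(t,Y,Z)dt-Z^jdB^j$, $Y(t_1)=\zeta$, has a unique solution in $\bS\times\bH$ on $[t_0,t_1]$.
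\end{mypro}

Our ABSDEs have unbounded coefficients in their anticipated terms. The next lemma lets us solve them one interval at a time.

\begin{mylem}\label{lem-shift}
If $\phi\in\bH$ on $[t_0+\delta,T]$, then $\D^*\phi\in\bH$ on $[t_0,T]$.
\end{mylem}

\begin{proof}
Let $r,r'\in(1,\infty)$ be conjugate, and let $\zeta\ge0$ with $\|\zeta\|_{r'}\le1$. The inequalities of Jensen, H\"older and Doob give
\[
\E\Big[\zeta\int_{t_0}^T|\D^*\phi|^2dt\Big]\le\E\int_{t_0}^{T-\delta}\E_t[\zeta]\,|\phi(t+\delta)|^2dt\le c\,\Big\|\int_{t_0+\delta}^T|\phi|^2dt\Big\|_r .
\]
Take the supremum over $\zeta$.
\end{proof}

\section{Problem formulation and expansion of the cost}

Let $\mathbf U\subseteq\R^k$ be a nonempty Borel set, and let $\mathcal U_{ad}$ be the set of $\mathbf U$-valued, predictable, square-integrable processes. The state $X\in\R^n$ satisfies
\begin{equation}\label{state}
dX=b(t,X,\D X,v,\D v)dt+\sigma^j(t,X,\D X,v,\D v)dB^j,\qquad t\in[0,T],
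\end{equation}
with $X=\varphi$ on $[-\delta,0]$ and $v=\eta$ on $[-\delta,0)$. The cost to be minimized over $\mathcal U_{ad}$ is
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^Tl(t,X,\D X,v,\D v)dt+h(X(T))\Big].
\end{equation}
The coefficients may depend on $\omega$. We write $\nabla$ for the derivative in $(x,x_\delta)$ and assume the following throughout.

\vspace{1mm}
{\bf (A1)} (i) The maps $b,\sigma,l,h$ are jointly measurable, $b,\sigma,l$ are predictable, and $h$ is $\mathcal F_T$-measurable. All four are $C^2$ in the state variables.

(ii) The derivatives $\nabla b,\nabla\sigma,\nabla^2b,\nabla^2\sigma,\nabla^2l,h_{xx}$ are bounded. So are the values of $b,\sigma,l,\nabla l,h,h_x$ at $x=x_\delta=0$. The bounds are uniform in $(t,\omega,v,v_\delta)$.

(iii) The initial data are deterministic, $\varphi$ is continuous, and $\eta$ is Borel and $\mathbf U$-valued.

\begin{Remark}\label{rem-model}
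In \cite{MSWZ} the coefficients also depend on $Z(t)=\int_{-\delta}^0e^{\lambda s}X(t+s)ds$, and $h$ also depends on $X(T-\delta)$, with $\delta<T$. That model has the form (\ref{state})--(\ref{cost}) for the state $(X(t),Z(t),X(t\wedge(T-\delta)))\in\R^{3n}$. Indeed, $dZ=(X-\lambda Z-e^{-\lambda\delta}\D X)dt$, and the third component has coefficients $b\one_{[0,T-\delta]}$ and $\sigma\one_{[0,T-\delta]}$.
\end{Remark}

Fix $u\in\mathcal U_{ad}$, not necessarily optimal, with trajectory $x$. Put $\bx=(x,\D x)$ and $\bu=(u,\D u)$. A coefficient written without arguments is evaluated at $(t,\bx(t),\bu(t))$, or at $x(T)$ in the case of $h$. Set
\[
A=b_x,\qquad \bar A=b_{x_\delta},\qquad C^j=\sigma^j_x,\qquad \bar C^j=\sigma^j_{x_\delta},
\]
and $G(t,\cdot)=l(t,\cdot)+\langle p(t),b(t,\cdot)\rangle+\langle q^j(t),\sigma^j(t,\cdot)\rangle$, where $(p,q)$ solves the first-order adjoint equation of \cite{CW10,MS}:
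\begin{equation}\label{adj1}
-dp=\big\{G_x+\D^*G_{x_\delta}\big\}dt-q^jdB^j,\qquad p(T)=h_x .
\end{equation}
Proposition \ref{pro-bsde} and Lemma \ref{lem-shift}, applied backward on intervals of length $\delta$, give a unique solution in $\bS\times\bH$. Hence $\nabla^2G\in\bH$.

The linearized state equation is
\begin{equation}\label{lin}
dy=(Ay+\bar A\D y)dt+(C^jy+\bar C^j\D y)dB^j .
\end{equation}
For an adapted process $y$ vanishing on $[-\delta,0)$, let $\cL y(t)$ be the integral of the right side of (\ref{lin}) over $[0,t]$. Let $\Phi^t$ be the matrix solution of (\ref{lin}) on $[t,T]$ with $\Phi^t(t)=I$ and $\Phi^t=0$ before $t$. Thus $\Phi^t=\one_{[t,T]}I+\cL\Phi^t$. For processes $y,z$ with $n$ rows that vanish on $[-\delta,0)$, define
\[
\cQ(y,z):=y(T)^\top h_{xx}z(T)+\int_0^T\binom{y}{\D y}^{\!\top}\nabla^2G\binom{z}{\D z}dt .
\]
H\"older's inequality gives
\begin{equation}\label{Qbound}
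\|\cQ(y,z)\|_2\le c\,\|y\|_*\|z\|_*,\qquad\mbox{where}\quad \|y\|_*^8:=\E|y(T)|^8+\E\int_0^T|y|^8dt .
\end{equation}

Fix $\tau\in[0,T)$ and $v\in\mathcal U_{ad}$. Let $u^\eps$ equal $v$ on $[\tau,\tau+\eps)$ and $u$ elsewhere, and let $x^\eps$ be its trajectory. Put $\tau_0=\tau$ and $\tau_1=\tau+\delta$, and discard $\tau_1$ if $\tau_1\ge T$. We take $\eps<\delta$ so small that each $\tau_i+\eps<T$. For $\phi=b,\sigma,G$, the difference $\Delta\phi:=\phi(t,\bx,\bu^\eps)-\phi(t,\bx,\bu)$ vanishes outside $E_\eps:=\bigcup_i[\tau_i,\tau_i+\eps)$. Define the first variation by
\[
x_1=\cL x_1+\int_0^\cdot\Delta\sigma^jdB^j,\qquad x_1=0\mbox{ on }[-\delta,0].
\]
The following expansion is of a known type (compare \cite[Lemma 4.1]{MSWZ}). We include a short proof.

\begin{mylem}\label{lem-exp}
Let {\bf (A1)} hold. Then
\[
J(u^\eps)-J(u)=\E\int_0^T\Delta G\,dt+\frac12\E\,\cQ(x_1,x_1)+o(\eps).
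\]
\end{mylem}

\begin{proof}
Let $\xi=x^\eps-x$ and $\bxi=(\xi,\D\xi)$. By Proposition \ref{pro-sdde}, $\sup|\xi|$ and $\sup|x_1|$ are $O(\sqrt\eps)$ in every $L^r$. For $\phi=b,\sigma^j$,
\[
\big|\phi(t,\bx+\bxi,\bu^\eps)-\phi-\Delta\phi-\nabla\phi\,\bxi\big|\le c\big(\one_{E_\eps}|\bxi|+|\bxi|^2\big).
\]
Since $\int_0^T|\Delta b|dt=O(\eps)$ in every $L^r$, the same proposition shows that $\sup|\xi-x_1|=O(\eps)$ in every $L^r$. It\^o's formula for $\langle p,\xi\rangle$ and (\ref{shift}) give
\[
J(u^\eps)-J(u)=\E\big[h(x^\eps(T))-h-\langle h_x,\xi(T)\rangle\big]+\E\int_0^T\big[G(t,\bx+\bxi,\bu^\eps)-G-\langle\nabla G,\bxi\rangle\big]dt .
\]
Put $\varrho=1+|p|+|q|+|\bx|\in\bH$. The integrand differs from $\Delta G+\frac12\bxi^\top\nabla^2G\,\bxi$ by at most
\[
c\one_{E_\eps}\varrho\,(1+|\bxi|)|\bxi|+\omega_\eps|\bxi|^2,\qquad \omega_\eps:=\sup_{0\le\lambda\le1}|\nabla^2G(t,\bx+\lambda\bxi,\bu)-\nabla^2G| .
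\]
The first term has expected integral at most $c\eps(\E\int_{E_\eps}\varrho^2dt)^{1/2}=o(\eps)$. Also $\omega_\eps\le c\varrho$ and $\omega_\eps\to0$ in measure, so $\omega_\eps\to0$ in $L^2(dt\otimes d\mathbb P)$ and the second term contributes $o(\eps)$. The terminal term is treated in the same way. This proves the expansion with $\cQ(\xi,\xi)$, and (\ref{Qbound}) lets us replace $\xi$ by $x_1$.
\end{proof}

\section{Adjoint equations and global maximum principle}

The quadratic term in Lemma \ref{lem-exp} is governed by the matrix $\E_t\cQ(\Phi^t,\Phi^t)$. In infinite dimensions the second-order adjoint process is often defined by such a formula (see \cite{DM13,FHT13}). Our task is to find equations for it.

We first introduce forward $n\times n$ processes. Put $\psi_{-1}=0$, and for $0\le m\le N-1$ let $\psi_m=0$ on $[-\delta,0)$ and
\begin{equation}\label{psi}
\left\{\begin{aligned}
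d\psi_m&=(A\psi_m+\bar A\D\psi_{m-1})dt+(C^j\psi_m+\bar C^j\D\psi_{m-1})dB^j,\quad t\in[0,T],\\
\psi_0(0)&=I,\qquad\psi_m(0)=0\ \mbox{ for }m\ge1 .
\end{aligned}\right.
\end{equation}
Thus $\psi_m$ is the part of $\Phi^0$ that has passed through the delay exactly $m$ times. All $\psi_m$ belong to $\bS$ on $[0,T]$. The process $\psi_0$ is the fundamental matrix of a linear equation without delay and with bounded coefficients, so it is invertible and $\psi_0^{-1}\in\bS$.

The unknowns of the second-order adjoint system are $(P,Q)$ on $[0,T]$ and $(K_m,L_m)$ on $[m\delta,T]$, for $1\le m\le N-1$. The equations are
\begin{equation}\label{adjP}
\left\{\begin{aligned}
-dP&=\Big\{A^\top P+PA+C^{j\top}PC^j+C^{j\top}Q^j+Q^jC^j+G_{xx}\\
&\qquad+\D^*\big[\bar C^{j\top}P\bar C^j+G_{x_\delta x_\delta}\big]+\Lambda+\Lambda^\top\Big\}dt-Q^jdB^j,\\
P(T)&=h_{xx},
\end{aligned}\right.
\end{equation}
\begin{equation}\label{adjK}
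\left\{\begin{aligned}
-dK_m&=\Big\{A^\top K_m+C^{j\top}L^j_m+F_m+\Gamma\D\psi_{m-1}-\Lambda\psi_m-\Lambda^\top\psi_{m-1}\Big\}dt-L_m^jdB^j,\\
K_m(T)&=0 .
\end{aligned}\right.
\end{equation}
Here, with $K_N=L_N=0$,
\begin{equation}\label{coef}
\begin{aligned}
\Gamma&:=P\bar A+C^{j\top}P\bar C^j+Q^j\bar C^j+G_{xx_\delta},\\
f_m&:=\bar A^\top K_{m+1}+\bar C^{j\top}L^j_{m+1}+\Gamma^\top\psi_m,\\
F_m&:=\D^*f_m\ \mbox{ on }[m\delta,T]\quad(0\le m\le N-1),\qquad \Lambda:=F_0\psi_0^{-1},
\end{aligned}
\end{equation}
and $G_{xx_\delta}$ is the upper right block of $\nabla^2G$.

\begin{Remark}\label{rem-K0}
Without the term $\Lambda+\Lambda^\top$, (\ref{adjP}) is the second-order equation of \cite{MS}. The matrix $\Gamma$ is the coefficient of the cross term, and up to transposition it is the generator of the process $K$ of \cite{MS}. The definition of $\Lambda$ says precisely that $(K_0,L_0):=(0,0)$ satisfies (\ref{adjK}) with $m=0$. We use this convention below.
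\end{Remark}

\begin{mypro}\label{pro-wp}
Let {\bf (A1)} hold. The system (\ref{adjP})--(\ref{coef}) has a unique solution with $P,K_m\in\bS$ and $Q,L_m\in\bH$. The matrices $P$ and $Q^j$ are symmetric.
\end{mypro}

\begin{proof}
Work backward over the intervals $[T-(i+1)\delta,T-i\delta]\cap[0,T]$, $i=0,\dots,N-1$. On the first, all terms containing $\D^*$ vanish, including $F_m$ and $\Lambda$. On each later interval these terms are determined by the solution already constructed, and they lie in $\bH$ by Lemma \ref{lem-shift}. So (\ref{adjP}) is a linear BSDE with bounded coefficients, and Proposition \ref{pro-bsde} solves it uniquely. The transpose solves the same BSDE, which gives symmetry. Now $\Gamma\in\bH$ is known on the interval, and Proposition \ref{pro-bsde} solves each equation (\ref{adjK}) on the part of the interval that lies in $[m\delta,T]$.
\end{proof}

The next lemma is the key step. It says that, along every $\Phi^t$, the cross term has the same conditional mean as an undelayed term with weight $\Lambda+\Lambda^\top$. For processes $y,z$ on $[t-\delta,T]$, put
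\[
\cB_t(y,z):=\E_t\int_t^T\Big[y^\top\Gamma\D z+(\D y)^\top\Gamma^\top z-y^\top(\Lambda+\Lambda^\top)z\Big]ds .
\]

\begin{mylem}\label{lem-key}
Let {\bf (A1)} hold. Then $\cB_t(\Phi^t,\Phi^t)=0$ a.s., for every $t\in[0,T]$.
\end{mylem}

\begin{proof}
For $0\le m\le N-1$ and $t\in[m\delta,T]$, let $Y_m^t$ solve (\ref{lin}) on $[t,T]$ with the initial path
\[
Y^t_m=\psi_{m-1}\ \mbox{ on }[t-\delta,t),\qquad Y_m^t(t)=\psi_m(t).
\]
In particular $Y_0^t=\Phi^t\psi_0(t)$. Put $\chi_m=\psi_m-\psi_{m-1}$. For $0\le i,m\le N-1$ and $t\in[(i\vee m)\delta,T]$, define
\begin{align*}
g_{im}&:=\psi_i^\top\Gamma\D\psi_{m-1}+(\D\psi_{i-1})^\top\Gamma^\top\psi_m-\psi_i^\top(\Lambda+\Lambda^\top)\psi_m,\\
\Pi_{im}(t)&:=\E_t\int_t^T\big(g_{im}+\chi_i^\top F_m+F_i^\top\chi_m\big)ds .
\end{align*}
We shall prove that, for all such $i,m,t$,
\begin{equation}\label{claim}
\cB_t(Y_i^t,Y_m^t)=\Pi_{im}(t).
\end{equation}

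{\it Step 1. The first row of $\Pi$.} By (\ref{psi}), (\ref{adjK}) and It\^o's formula,
\[
\psi_0(t)^\top K_m(t)=\E_t\int_t^T\psi_0^\top\big(F_m+\Gamma\D\psi_{m-1}-\Lambda\psi_m-\Lambda^\top\psi_{m-1}\big)ds .
\]
By Remark \ref{rem-K0} this also holds for $m=0$. Since $\chi_0=\psi_0$ and $F_0^\top=\psi_0^\top\Lambda^\top$, the integrand equals $g_{0m}+\chi_0^\top F_m+F_0^\top\chi_m$. Hence
\begin{equation}\label{row}
\Pi_{0m}=\psi_0^\top K_m,\qquad\mbox{and in particular}\quad\Pi_{00}=0 .
\end{equation}

{\it Step 2. A recursion for $\Pi$.} Let $(i\vee m)\delta\le t<T-\delta$, which forces $i,m\le N-2$. We show that
\begin{equation}\label{rec}
\Pi_{im}(t)=\E_t\Big[\int_t^{t+\delta}g_{im}ds+\big(\Pi_{i+1,m+1}-\chi_{i+1}^\top K_{m+1}-K_{i+1}^\top\chi_{m+1}\big)(t+\delta)\Big].
\end{equation}
By (\ref{psi}),
\[
d\chi_{i+1}=(A\chi_{i+1}+\bar A\D\chi_i)dt+(C^j\chi_{i+1}+\bar C^j\D\chi_i)dB^j .
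\]
It\^o's formula therefore gives $(\chi_{i+1}^\top K_{m+1})(t+\delta)=\E_{t+\delta}\int_{t+\delta}^Te_{im}ds$, where
\[
e_{im}:=\chi_{i+1}^\top\big(F_{m+1}+\Gamma\D\psi_m-\Lambda\psi_{m+1}-\Lambda^\top\psi_m\big)-(\D\chi_i)^\top\big(f_m-\Gamma^\top\psi_m\big).
\]
On $[t+\delta,T]$ we have the algebraic identity
\begin{equation}\label{alg}
g_{i+1,m+1}+\chi_{i+1}^\top F_{m+1}+F_{i+1}^\top\chi_{m+1}-e_{im}-e_{mi}^\top=g_{im}+(\D\chi_i)^\top f_m+f_i^\top\D\chi_m .
\end{equation}
Indeed, the terms in $F$ cancel and those in $f$ agree. The terms in $\Gamma$ and in $\Lambda$ agree because
\begin{align*}
\psi_{i+1}^\top\Gamma\D\psi_m-\chi_{i+1}^\top\Gamma\D\psi_m-\psi_i^\top\Gamma\D\chi_m&=\psi_i^\top\Gamma\D\psi_{m-1},\\
\psi_{i+1}^\top\Lambda\psi_{m+1}-\chi_{i+1}^\top\Lambda\psi_{m+1}-\psi_i^\top\Lambda\chi_{m+1}&=\psi_i^\top\Lambda\psi_m .
\end{align*}
For the terms in $\Gamma^\top$ and $\Lambda^\top$, exchange $i$ with $m$ and transpose. By (\ref{alg}), the right side of (\ref{rec}) equals
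\[
\E_t\int_t^Tg_{im}ds+\E_t\int_{t+\delta}^T\big[(\D\chi_i)^\top f_m+f_i^\top\D\chi_m\big]ds .
\]
This is $\Pi_{im}(t)$, by (\ref{shift}) and $F_m=\D^*f_m$.

{\it Step 3. Induction.} On $[t,(t+\delta)\wedge T]$, the processes $Y_m^t$ and $\psi_m$ solve the same equation with the same initial value, so they coincide. The integrand of $\cB_t(Y_i^t,Y_m^t)$ is thus $g_{im}$ a.e.\ on that interval. If $t\ge T-\delta$, then $F_i=F_m=0$ on $[t,T]$, and (\ref{claim}) follows.

Let $t<T-\delta$, put $s=t+\delta$, and suppose that (\ref{claim}) holds at time $s$ for all permitted indices. From (\ref{row}), $Y_0^s=\Phi^s\psi_0(s)$ and the invertibility of $\psi_0(s)$, we get
\begin{equation}\label{ind}
\cB_s(\Phi^s,Y^s_{m+1})=K_{m+1}(s),\quad \cB_s(Y^s_{i+1},\Phi^s)=K_{i+1}(s)^\top,\quad\cB_s(\Phi^s,\Phi^s)=0 .
\end{equation}
Moreover,
\begin{equation}\label{restart}
Y_m^t=Y^s_{m+1}-\Phi^s\chi_{m+1}(s)\qquad\mbox{on }[t,T],
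\end{equation}
because both sides equal $\psi_m$ on $[t,s]$ and solve (\ref{lin}) on $[s,T]$. Insert (\ref{restart}) for $i$ and for $m$ into $\cB_s$, and use (\ref{ind}). This gives
\[
\cB_s(Y_i^t,Y_m^t)=\big(\Pi_{i+1,m+1}-\chi_{i+1}^\top K_{m+1}-K_{i+1}^\top\chi_{m+1}\big)(s).
\]
Since $\cB_t(Y_i^t,Y_m^t)=\E_t\big[\int_t^sg_{im}\,dr+\cB_s(Y_i^t,Y_m^t)\big]$, the recursion (\ref{rec}) proves (\ref{claim}) at time $t$. After at most $N$ steps, (\ref{claim}) holds for all $t$. The case $i=m=0$, together with (\ref{row}), proves the lemma.
\end{proof}

We now obtain the first main result.

\begin{mythm}\label{thm-closure}
Let {\bf (A1)} hold, let $u\in\mathcal U_{ad}$, and let $P$ be given by (\ref{adjP})--(\ref{coef}). Then for every $t\in[0,T]$,
\begin{equation}\label{rep}
P(t)=\E_t\,\cQ(\Phi^t,\Phi^t),\qquad\mathbb P\mbox{-a.s.}
\end{equation}
In particular, the right side has a version that is a continuous semimartingale.
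\end{mythm}

\begin{proof}
Write $\Phi=\Phi^t$ and $\Xi=\bar C^{j\top}P\bar C^j+G_{x_\delta x_\delta}$. By It\^o's formula, the drift of $\Phi^\top P\Phi$ on $[t,T]$ is
\begin{align*}
&\Phi^\top(\Gamma-G_{xx_\delta})\D\Phi+(\D\Phi)^\top(\Gamma-G_{xx_\delta})^\top\Phi+(\D\Phi)^\top(\Xi-G_{x_\delta x_\delta})\D\Phi\\
&\qquad-\Phi^\top\big(G_{xx}+\D^*\Xi+\Lambda+\Lambda^\top\big)\Phi .
\end{align*}
Integrate over $[t,T]$ and apply $\E_t$. The two terms in $\Xi$ cancel by (\ref{shift}), since $\D\Phi=0$ before $t+\delta$. What remains is $\E_t\cQ(\Phi,\Phi)=P(t)+\cB_t(\Phi,\Phi)$, and Lemma \ref{lem-key} applies.
\end{proof}

Define the Hamiltonian function along $(x,u)$ by
\[
H(t,v,v_\delta):=G(t,\bx(t),v,v_\delta)+\frac12\big[\sigma^j(t,\bx(t),v,v_\delta)-\sigma^j\big]^\top P(t)\big[\sigma^j(t,\bx(t),v,v_\delta)-\sigma^j\big].
\]
The passage from (\ref{rep}) to the maximum principle follows the pattern of \cite{DM13,FHT13}. One extra point is that the spike acts twice, at $\tau$ and at $\tau+\delta$.

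\begin{mythm}\label{thm-mp}
Let {\bf (A1)} hold, and let $(p,q)$ and $P$ be given by (\ref{adj1}) and (\ref{adjP})--(\ref{coef}). For all $u,v\in\mathcal U_{ad}$ and $\tau\in[0,T)$,
\begin{equation}\label{expansion}
J(u^\eps)-J(u)=\E\int_0^T\Big[\Delta G+\frac12(\Delta\sigma^j)^\top P\Delta\sigma^j\Big]dt+o(\eps).
\end{equation}
If $u$ is optimal, then for each $v\in\mathbf U$, for a.e.\ $\tau\in[0,T]$ and $\mathbb P$-a.s.,
\begin{equation}\label{mp}
\begin{aligned}
&H(\tau,v,u(\tau-\delta))+\E_\tau\big[H(\tau+\delta,u(\tau+\delta),v)\big]\one_{[0,T-\delta)}(\tau)\\
&\quad\ge H(\tau,u(\tau),u(\tau-\delta))+\E_\tau\big[H(\tau+\delta,u(\tau+\delta),u(\tau))\big]\one_{[0,T-\delta)}(\tau).
\end{aligned}
\end{equation}
\end{mythm}

\begin{proof}
Suppose that an adapted c\`adl\`ag process $w$ vanishes outside $E_\eps$, and that $y=w+\cL y$. Proposition \ref{pro-sdde}, applied to $y-w=\cL(y-w)+\cL w$, gives $\|\sup|y-w|\|_8\le c\sqrt\eps\,\|\sup|w|\|_8$. Since $w(T)=0$, it follows that
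\begin{equation}\label{small}
\|y\|_*\le c\,\eps^{1/8}\big\|\sup|w|\big\|_8 .
\end{equation}
Put $\zeta_i=\int_{\tau_i}^{\tau_i+\eps}\Delta\sigma^jdB^j$, which is $O(\sqrt\eps)$ in every $L^r$. Apply (\ref{small}) first with $w=\one_{[\tau_i,\tau_i+\eps)}I$, and then with $w(t)=\sum_i\one_{[\tau_i,\tau_i+\eps)}(t)\int_{\tau_i}^t\Delta\sigma^jdB^j$. We get
\[
\|\Phi^{\tau_i}-\Phi^{\tau_i+\eps}\|_*\to0,\qquad\Big\|x_1-\sum_i\Phi^{\tau_i+\eps}\zeta_i\Big\|_*=o(\sqrt\eps).
\]
By (\ref{Qbound}) and Theorem \ref{thm-closure},
\[
\E\,\cQ(x_1,x_1)=\sum_i\E\big[\zeta_i^\top P(\tau_i+\eps)\zeta_i\big]+2\E\big[\zeta_0^\top Z\zeta_1\big]+o(\eps),\qquad Z:=\cQ(\Phi^{\tau_0},\Phi^{\tau_1}),
\]
where the mixed term is absent if $\tau_1\ge T$. The variable $\zeta_0$ is $\mathcal F_{\tau_1}$-measurable and $\E_{\tau_1}\zeta_1=0$. Since $t\mapsto\E_tZ$ is continuous in $L^2$,
\[
\E\big[\zeta_0^\top Z\zeta_1\big]=\E\big[\zeta_0^\top(\E_{\tau_1+\eps}Z-\E_{\tau_1}Z)\zeta_1\big]=o(\eps).
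\]
In each diagonal term, replace $P(\tau_i+\eps)$ by $P(\tau_i)$, apply It\^o's isometry, and replace $P(\tau_i)$ by $P(t)$ under the integral. Both replacements cost $o(\eps)$, because $P\in\bS$. Lemma \ref{lem-exp} now gives (\ref{expansion}).

Let $u$ be optimal. For $v\in\mathcal U_{ad}$, let $\Theta^v(\tau)$ be a predictable version of the left side of (\ref{mp}) minus the right side, with $v(\tau)$ in place of $v$. By (\ref{expansion}), $\int_\tau^{\tau+\eps}\E\Theta^v(t)dt\ge o(\eps)$ for every $\tau$. So $\E\Theta^v(\tau)\ge0$ for a.e.\ $\tau$. Given a point $v\in\mathbf U$, apply this to the control $v\one_{\{\Theta^v<0\}}+u\one_{\{\Theta^v\ge0\}}$. We obtain $\E[\Theta^v(\tau)\wedge0]\ge0$ for a.e.\ $\tau$, which is (\ref{mp}).
\end{proof}

Finally we locate the hypothesis of \cite{MS} within the new system. Let $(P^0,Q^0)$ solve (\ref{adjP}) with $\Lambda$ deleted, and define $\Gamma^0$ from it as in (\ref{coef}). Up to transposition, the auxiliary process of \cite{MS} is $K(t)=\int_t^T\Gamma^0ds$.

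\begin{mypro}\label{pro-K}
Let {\bf (A1)} hold and $T>\delta$. Then $K_1,\dots,K_{N-1}$ all vanish if and only if $K=0$ on $[\delta,T]$. In that case $P=P^0$.
\end{mypro}

\begin{proof}
The system involves $\Gamma$ only on $[\delta,T]$. If $K=0$ there, then so is $\Gamma^0$, and $(P^0,Q^0)$ together with $K_m=L_m=0$ is the unique solution. Conversely, let all $K_m$ vanish. Then $L_m=0$, and (\ref{adjK}) with $m=1$ gives $\Gamma\D\psi_0=\Lambda\psi_1+\Lambda^\top\psi_0-F_1$ a.e.\ on $[\delta,T]$. The right side vanishes at $t$ if $t\ge T-\delta$, or if $\Gamma(t+\delta)=0$ a.s. Backward induction gives $\Gamma=0$ a.e.\ on $[\delta,T]$. Hence $\Lambda=0$, $(P,Q)=(P^0,Q^0)$ and $\Gamma^0=\Gamma$.
\end{proof}

\section{Minimal number of adjoint equations}

Any general construction must work in particular for the LQ problems
\begin{equation}\label{test}
dX=\bar A(t)X(t-\delta)dt+v(t)dB,\quad\varphi=0,\qquad J(v)=\frac12\E\int_0^TX^\top W(t)X\,dt .
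\end{equation}
Here $d=1$, $\mathbf U=\{0\}\cup\{v\in\R^n;|v|=1\}$, and $\bar A\in L^\infty(0,T;\R^{n\times n})$ and $W\in L^\infty(0,T;\Sym(n))$ are deterministic. By Theorem \ref{thm-closure}, the second-order adjoint is the continuous deterministic function
\[
P^W(s)=\int_s^T\Phi^s(t)^\top W(t)\Phi^s(t)dt .
\]
Taking $u=0$ shows that no other continuous symmetric matrix function satisfies (\ref{expansion}).

Put $\theta=T-(N-1)\delta\in(0,\delta]$. A system whose time shifts are multiples of $\delta$ couples the times $s,s+\delta,\dots,s+(N-1)\delta$, for $s\in[0,\theta]$. If it is deterministic, listing its unknowns at those times turns it into an ordinary differential equation in $s$. This motivates the following definition, in which $\vec W(s):=(W(s+i\delta))_{0\le i\le N-1}$.

\begin{mydef}\label{def}
Fix $\bar A$. A {\it closure of size $\kappa$} is a pair of maps
\[
g:[0,\theta]\times\R^\kappa\times\Sym(n)^N\to\R^\kappa,\qquad\pi:[0,\theta]\times\R^\kappa\to\Sym(n)
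\]
with the following properties.

(i) On each ball, $\pi(s,\cdot)$ is Lipschitz, and $g(s,\cdot,0)$ is Lipschitz with a constant integrable in $s$.

(ii) For every $W$ there is an absolutely continuous $y:[0,\theta]\to\R^\kappa$ with
\[
-\dot y(s)=g(s,y(s),\vec W(s))\ \mbox{ for a.e. }s,\qquad P^W(s)=\pi(s,y(s))\ \mbox{ for all }s .
\]
\end{mydef}

The maps may be nonlinear and may depend on the whole function $\bar A$. So coefficients computed from the state equation alone, such as $\psi_m$, are not counted. No restriction is placed on terminal conditions or on the matching of consecutive intervals.

\begin{mythm}\label{thm-min}
Let $\kappa_N:=nN(nN+1)/2$. For every $\bar A$, the system (\ref{adjP})--(\ref{coef}) gives a closure of size $\kappa_N$ for (\ref{test}). For all $\bar A$ in an open dense subset of $L^\infty(0,T;\R^{n\times n})$, every closure has size at least $\kappa_N$.
\end{mythm}

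\begin{proof}
For (\ref{test}), the solution of (\ref{adjP})--(\ref{coef}) is deterministic and $Q=L_m=0$. The symmetric matrices $P(s+i\delta)$, $0\le i\le N-1$, and the matrices $K_m(s+i\delta)$, $1\le m\le i\le N-1$, satisfy a linear differential equation with bounded coefficients and input $\vec W(s)$. Its size is
\[
N\,\frac{n(n+1)}2+\frac{N(N-1)}2\,n^2=\kappa_N .
\]
The lower bound adapts the rank argument of realization theory (Kalman \cite{Kal63}).

{\it Step 1. A rank bound.} Let $s_0=\theta/2$, and let $\mathcal W$ be the space of weights that vanish outside $[s_0+(N-1)\delta,T]$. For $s_1,\dots,s_\nu\in(0,s_0)$, consider the vector space
\[
\mathcal E:=\big\{(P^W(s_1),\dots,P^W(s_\nu));\ W\in\mathcal W\big\}.
\]
We claim that every closure has size $\kappa\ge\dim\mathcal E$. For $W\in\mathcal W$, the function $y$ solves $-\dot y=g(s,y,0)$ on $[0,s_0]$, and this equation does not depend on $W$. By Gronwall's inequality, among its solutions bounded by a given integer, $(\pi(s_i,y(s_i)))_{1\le i\le\nu}$ is a Lipschitz function of $y(s_0)$. Hence $\mathcal E$ is covered by countably many Lipschitz images of subsets of $\R^\kappa$. Its Hausdorff dimension is therefore at most $\kappa$.

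{\it Step 2. A factorization.} Suppose that $\bar A=0$ on the intervals $(i\delta+\theta,(i+1)\delta)$. Let $\mathbb A(r)$, $r\in[0,\theta]$, be the $N\times N$ block matrix whose only nonzero blocks are $\bar A(r+i\delta)$ in the positions $(i,i-1)$, $1\le i\le N-1$. Let $M(r,s)$ be the transition matrix of $\dot z=\mathbb Az$. It belongs to the group $\mathcal G$ of block lower triangular matrices with identity diagonal blocks. Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the block columns of the identity, and put $S=\sum_{i=1}^{N-1}\mathbf e_i\mathbf e_{i-1}^\top$.

Fix $s\in(0,s_0)$. The block column $z(r)=(\Phi^s(r+i\delta))_{0\le i\le N-1}$ solves $\dot z=\mathbb Az$, except for a jump $\mathbf e_0$ at $r=s$. It also satisfies $z(0)=Sz(\theta)$. Therefore
\[
z(s_0)=M(s_0,0)SM(\theta,s_0)z(s_0)+M(s_0,s)\mathbf e_0 .
\]
The matrix $M(s_0,0)SM(\theta,s_0)$ is strictly block lower triangular, so we may define
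\[
V:=\big(I-M(s_0,0)SM(\theta,s_0)\big)^{-1},\qquad\alpha(s):=M(s_0,s)\mathbf e_0,\qquad\beta(r):=\mathbf e_{N-1}^\top M(r,s_0).
\]
Then $\Phi^s(r+(N-1)\delta)=\beta(r)V\alpha(s)$ for $r\in[s_0,\theta]$. For $W\in\mathcal W$ this gives
\begin{equation}\label{factor}
P^W(s)=\alpha(s)^\top V^\top\Sigma^WV\alpha(s),\qquad\Sigma^W:=\int_{s_0}^\theta\beta(r)^\top W(r+(N-1)\delta)\beta(r)dr .
\end{equation}

{\it Step 3. One coefficient with full rank.} Let $\Sigma\in\Sym(nN)$. Every vector with nonzero first block lies in the range of $M\mathbf e_0$ for some $M\in\mathcal G$, and such vectors are dense. So the conditions $(M\mathbf e_0)^\top\Sigma M\mathbf e_0=0$, $M\in\mathcal G$, force $\Sigma=0$. They are linear conditions on a finite-dimensional space, so a finite list of matrices $M$ already does so. Using the last block in the same way, we find a second finite list in $\mathcal G$ for which the conditions $\mathbf e_{N-1}^\top M\Sigma M^\top\mathbf e_{N-1}=0$ force $\Sigma=0$.

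Every element of $\mathcal G$ is a finite product of matrices $I+\mathbf e_iZ\mathbf e_{i-1}^\top$ with $Z\in\R^{n\times n}$. Indeed, this set is closed under inversion, and its iterated commutators give the other elementary block matrices. Each such factor is the transition matrix, over any prescribed interval, of a constant $\mathbb A$ with one nonzero block. We can therefore choose a piecewise constant coefficient $\bar A^*$ with two properties: $M(s_0,s)$ passes through the first list at some times $s_1,\dots,s_\nu\in(0,s_0)$, and $M(r,s_0)$ passes through the second list as $r$ runs over $(s_0,\theta)$.

If $\Sigma\in\Sym(nN)$ is orthogonal to all $\Sigma^W$, then $\beta(r)\Sigma\beta(r)^\top=0$ for a.e.\ $r\in[s_0,\theta]$. By continuity this holds for all such $r$, so $\Sigma=0$. Thus $W\mapsto\Sigma^W$ maps $\mathcal W$ onto $\Sym(nN)$. Since $V$ is invertible, the map $\Sigma\mapsto(\alpha(s_i)^\top V^\top\Sigma V\alpha(s_i))_{1\le i\le\nu}$ is injective. By (\ref{factor}), $\dim\mathcal E=\kappa_N$ for $\bar A=\bar A^*$.

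{\it Step 4. Generic coefficients.} Choose $\kappa_N$ weights in $\mathcal W$, and $\kappa_N$ entries of $(P^W(s_i))_{1\le i\le\nu}$, such that the resulting square matrix is invertible for $\bar A=\bar A^*$. For arbitrary $\bar A$ we have $\Phi^s=\sum_{m=0}^{N-1}\cL^m(\one_{[s,T]}I)$. So the determinant of that matrix is a continuous polynomial on $L^\infty$, and it has finitely many zeros on each line through $\bar A^*$. The set where it does not vanish is therefore open and dense. On this set $\dim\mathcal E\ge\kappa_N$, and Step 1 completes the proof.
\end{proof}

\begin{Remark}
A system of this type with $\mu$ scalar unknown functions on $[0,T]$ has size $\mu N$, so generically it needs $\mu\ge n(nN+1)/2$. For $n=1$, one equation cannot suffice once $T>\delta$. Two equations, such as a pair $(P,K)$, cannot suffice once $T>3\delta$.
\end{Remark}

\begin{Remark}
For a general distributed delay there may be no closure of any finite size. Take $n=1$ and $T=\delta$, and replace the drift in (\ref{test}) by $\int_0^\delta a(r)X(t-r)dr$. Let $\gamma(t)=e^{t^2}$, and let $a$ be the continuous solution of the Volterra equation $a+a*\dot\gamma=\ddot\gamma$. Then $\dot\gamma=a*\gamma$, so $\Phi^s(t)=\gamma(t-s)$ for $t\ge s$. For $W\in\mathcal W$ and $s<s_0$,
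\[
P^W(s)=e^{2s^2}\int_{s_0}^Te^{-4st}e^{2t^2}W(t)dt .
\]
By uniqueness of Laplace transforms, these functions form an infinite-dimensional space. So $\dim\mathcal E$ can be made arbitrarily large, and Step 1 applies.
\end{Remark}

\section{A solvable LQ example}

The following example shows that (\ref{mp}) can fail if $\Lambda$ is omitted. Let $n=k=d=1$, $\delta=1$, $T=2$ and $\mathbf U=\{0,1\}$. Consider
\[
dX=-X(t-1)dt+v(t)dB,\quad\varphi=0,\qquad J(v)=\frac12\E\Big[\frac14\int_0^2v(t)^2dt-X(2)^2\Big].
\]
Here $N=2$, $\psi_0=1$ on $[0,2]$, and $\Gamma=-P$. On $[1,2]$ the adjoint system gives $P=-1$ and $K_1(t)=2-t$. On $[0,1)$ it gives $\Lambda(t)=-K_1(t+1)+\Gamma(t+1)=t$ and $-\dot P=2t$. Hence
\[
P(t)=-(t\wedge1)^2 .
\]
For any control $u$, integration of the state equation gives $x(2)=\int_0^2(t\wedge1)u\,dB$. The solution of (\ref{adj1}) is $p(t)=-(t\wedge1)\E_tx(2)$, with $q=Pu$. Condition (\ref{mp}) becomes
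\[
\frac18(v^2-u^2)+q(v-u)+\frac12P(v-u)^2=\frac12\Big(\frac14+P\Big)(v^2-u^2)\ge0,\qquad v\in\{0,1\}.
\]
Up to null sets, its only solution is $u=\one_{(1/2,2]}$. This control is optimal, since It\^o's isometry gives $J(v)=\frac12\E\int_0^2(\frac14+P)v^2dt$.

Without $\Lambda$ one finds $P^0\equiv-1$ and $K(t)=2-t$, so the theorem of \cite{MS} does not apply. Its conclusion also fails. For $t<1/2$ the optimal control has $u=q=0$, and the maximum condition with $P^0$ and $v=1$ would require $\frac18-\frac12\ge0$.

\section{Concluding remarks}

For one pointwise delay and under {\bf (A1)}, the cross term can be absorbed into the anticipated second-order equation at the price of $\lceil T/\delta\rceil-1$ further matrix ABSDEs. The proof never applies It\^o's formula to a delayed process. It rests on the identity (\ref{restart}), by which a finite family of solutions of the linearized equation reproduces itself after each delay. Random coefficients and state-dependent noise require no more backward equations than the problems (\ref{test}) already do.

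The lower bound concerns closures in the sense of Definition \ref{def}. It does not address systems that use other shifts, or that introduce auxiliary randomness when the data are deterministic. We have not treated several incommensurate delays, or the error made by keeping only the first few $K_m$ when $\delta$ is small.

\begin{thebibliography}{99}

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations. {\it Stochastic Process. Appl.}, 108, 109--129, 2003.

\bibitem{CW10} L. Chen, Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application. {\it Automatica}, 46, 1074--1080, 2010.

\bibitem{DM13} K. Du, Q. Meng, A maximum principle for optimal control of stochastic evolution equations. {\it SIAM J. Control Optim.}, 51, 4343--4362, 2013.

\bibitem{FHT13} M. Fuhrman, Y. Hu, G. Tessitore, Stochastic maximum principle for optimal control of SPDEs. {\it Appl. Math. Optim.}, 68, 181--217, 2013.

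\bibitem{GM18} G. Guatteri, F. Masiero, Stochastic maximum principle for equations with delay: the non-convex case. arXiv:1805.07957, 2018.

\bibitem{GM23} G. Guatteri, F. Masiero, Stochastic maximum principle for equations with delay: going to infinite dimensions to solve the non-convex case. arXiv:2306.07422, 2023.

\bibitem{GMW25} G. Guatteri, F. Masiero, L. Wessels, Peng's maximum principle for stochastic delay differential equations of mean-field type. arXiv:2512.00934, 2025.

\bibitem{Guinn76} T. Guinn, Reduction of delayed optimal control problems to nondelayed problems. {\it J. Optim. Theory Appl.}, 18, 371--377, 1976.

\bibitem{HM17} T. Hao, Q. Meng, Global maximum principle for mean-field forward-backward stochastic systems with delay and application to finance. arXiv:1705.08084, 2017.

\bibitem{Kal63} R. E. Kalman, Mathematical description of linear dynamical systems. {\it J. SIAM Control Ser. A}, 1, 152--192, 1963.

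\bibitem{Kh13} V. L. Kharitonov, {\it Time-Delay Systems: Lyapunov Functionals and Matrices}. Birkh\"auser, 2013.

\bibitem{Li26} F. Li, A global stochastic maximum principle for delayed forward-backward stochastic control systems. arXiv:2601.14138, 2026.

\bibitem{MS} W. Meng, J. Shi, A global maximum principle for the stochastic optimal control problem with delay. arXiv:1911.02239, 2019.

\bibitem{MSWZ} W. Meng, J. Shi, T. Wang, J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems. arXiv:2302.03339, 2023.

\bibitem{Moh84} S.-E. A. Mohammed, {\it Stochastic Functional Differential Equations}. Pitman, 1984.

\bibitem{OS00} B. \O ksendal, A. Sulem, A maximum principle for optimal control of stochastic systems with delay, with applications to finance. In {\it Optimal Control and Partial Differential Equations}, IOS Press, Amsterdam, 64--79, 2000.

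\bibitem{Peng90} S. Peng, A general stochastic maximum principle for optimal control problems. {\it SIAM J. Control Optim.}, 28, 966--979, 1990.

\bibitem{PY09} S. Peng, Z. Yang, Anticipated backward stochastic differential equations. {\it Ann. Probab.}, 37, 877--902, 2009.

\bibitem{Z20} Q. Zhang, A general maximum principle for stochastic systems with delay. arXiv:2010.08906, 2020.

\end{thebibliography}
\end{document}
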